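\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,tabularx,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hw}{\hat{w}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\RER}{\mathrm{RER}_A}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Power Adjusting Attacks Under Time-Weighted Pool Payout Schemes: Round Resets and a Cubic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doger and Ulukus found that the round-based exponential-decay payout scheme (EXP) is exposed to pool hopping when its decay is slow, and to temporary power adjusting withholding (T-PAW) when it is fast. We ask whether this conflict is inherent in weighting shares by their age in time. We work in their model, where the honest hashrate is constant and ordinary shares are submitted immediately. We prove that EXP without its round reset is hopping-proof for every decay rate, adversary size and adaptive policy. More generally, a reset-free gamma weight of shape $k$ is hopping-proof if and only if $1\leq k\leq3$. A sliding time window can always be hopped, but no reset-free weight gives a hopper more than $1/27$ extra reward, and this constant is sharp. A weaker form of the conflict is unavoidable. If a hopping-proof weight has mean $m\geq3$ block intervals, it assigns on average at least $1/(1+0.71m^3)$ of its mass to the time since the last network block, and the exponent is optimal. Consequently, in the small-adversary limit and when withheld blocks can win forks, the least advantage of T-PAW over fork after withholding among such weights is $\Theta(m^{-3})$, against $\Theta(m^{-1})$ under Pay-Per-Last-N-Shares. For round-based EXP, we also bound the gain of all hopping policies, tightly as the decay rate grows.
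\end{abstract}

\section{Introduction}
A mining pool that pays only when it finds a block must decide which past shares the block pays for. The proportional scheme (PROP) pays the shares of the current round equally. Pay-Per-Last-N-Shares (PPLNS) ignores rounds and pays a fixed number of recent shares. Score-based schemes, such as the slush method (EXP), discount each share of the round by the time that has passed since its submission~\cite{rosenfeld}.

Two families of attacks exploit this choice. A \emph{hopper} moves its hashpower in and out of the pool but publishes every block. A small hopper gains $28\%$ under PROP~\cite{raulo,rosenfeld}, and hopping has been detected in Bitcoin~\cite{belotti}. A \emph{withholder} hides blocks that it finds for the pool. It may discard them~\cite{courtois}, or use them to start forks, as in Fork After Withholding (FAW)~\cite{faw}. It may also raise its contribution to the pool before releasing them, as in lie-in-wait~\cite{rosenfeld}, Power Adjusting Withholding (PAW)~\cite{paw} and Temporary PAW (T-PAW)~\cite{tpaw}.

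The closest work to ours is that of Doger and Ulukus~\cite{du}. They compute the gains of T-PAW and of a two-level hopping policy, Power Adjusting Hopping (PAH), for an adversary of any size. They find that no decay rate protects EXP from both attacks, and that PPLNS is the most robust of the schemes they compare. Earlier, Rosenfeld~\cite[Sec.~3.1]{rosenfeld} identified both the start of a round and the use of time instead of a share count as sources of hopping under EXP. His hopping-proof score schemes all count shares. A related contrast is known for difficulty adjustment, where a simple moving average sustains coin-hopping oscillations that an exponential filter avoids~\cite{ilie}.

These works leave open whether the conflict in EXP comes from the rounds or from the clock. They do not say which time weights withstand an adversary that creates hashrate fluctuations on purpose, or how well such weights can resist withholding. We study these questions in the model of~\cite{du}, where the honest hashrate is constant. Our contributions are as follows (see also Table~\ref{tab:summary}):
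\begin{itemize}
\item We bound the gain of every adaptive hopping policy under round-based EXP. PAH attains the bound as the decay rate grows. Once the adversary exceeds $e-1$ times the pool, it needs a partial allocation to do so.
\item We show that removing the reset makes EXP exactly hopping-proof. Its decay can then be slowed, and its T-PAW gain tends to that of PPLNS with an infinite window.
\item We prove that reset-free gamma weights are hopping-proof exactly for shapes in $[1,3]$. Time windows, delayed weights and mixtures of decay rates can be hopped by an adversary of any size. The supremum of the hopping gain over all reset-free weights and all sizes is $1/27$.
\item We prove a \emph{cubic barrier}: a hopping-proof weight with mean $m$ puts a mass $\Omega(m^{-3})$ on the current block interval. For a small adversary whose withheld blocks can win forks, this mass determines the advantage of T-PAW over FAW up to constant factors. The gamma weight of shape $3$ attains the order $m^{-3}$, whereas PPLNS has the order $m^{-1}$.
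\end{itemize}

Hopping reduces to a continuous, weighted version of the cyclic sums of Shapiro and Diananda. For flat windows, it is well known that constants do not minimize these sums~\cite{drinfeld,sadov}. Our averaging and convexity arguments are akin to multiplier methods in control theory~\cite{zames} and to the inequality of~\cite{cordoba} for fractional derivatives. The cubic barrier is a gain--phase argument in the spirit of Bode~\cite{bode}.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\columnwidth}{|l|X|c|}
\hline
\textbf{Scheme} & \textbf{Hopping} & \textbf{T-PAW over FAW}\\
\hline
PPLNS & Immune~\cite{rosenfeld,du} & $\Theta(m^{-1})$\\
Time window & Vulnerable & $\Theta(m^{-1})$\\
Reset-free EXP & Immune & $\Theta(m^{-1})$\\
Gamma, $1\leq k\leq3$ & Immune & $\Theta(m^{-k})$\\
Gamma, other $k$ & Vulnerable & $\Theta(m^{-k})$\\
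Any immune time weight & Immune & $\Omega(m^{-3})$\\
\hline
\end{tabularx}
\caption{Reset-free schemes with memory $m$. The last column is $G-G_0$ of Theorem~\ref{thm:tpaw}: first $\alpha\to0$, then $m\to\infty$, with $c_0>0$.}
\label{tab:summary}
\end{table}

\section{System Model}
\emph{Participants:} We follow~\cite{du}. The adversary has the hash fraction $\alpha>0$ and the honest members of the target pool have $\beta>0$, with $\mu=\alpha+\beta<\frac12$. Honest miners outside the pool have $\xi=1-\mu$. These fractions and the block reward are constant. Blocks are found as a Poisson process, and we choose the unit of time so that its rate is $\lambda_1=1$.

\emph{Pool mining:} At time $t$, the adversary gives the fraction $p(t)\in[0,1]$ of its power to the pool and mines solo with the rest. The pool then has the hashrate
\begin{align}
a(t)=\beta+\alpha p(t)\in[\beta,\mu],
\end{align}
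with $a(t)=\beta$ for $t<0$. Ordinary shares form a continuous flow and are submitted immediately. A share that is a valid block is called a full proof of work (fPoW). A \emph{hopping policy} is any predictable, possibly randomized, process $p(t)$, with all blocks published at once. PAH is the policy that uses $p_y$ until the round reaches an age $t^*$ and $p_o$ afterwards.

\emph{Metrics:} The revenue ratio $\rho_A$ is the adversary's expected reward up to time $t$ divided by the expected number of canonical blocks, in the upper limit $t\to\infty$. The relative extra reward is $\RER=\rho_A/\alpha-1$. We write $H$ for the supremum of $\RER$ over all hopping policies. Constant policies show that $H\geq0$. A scheme is \emph{hopping-proof} at $(\alpha,\beta)$ if $H=0$. It is \emph{neutral} if every hopping policy has $\RER=0$.

\subsection{Time-Weighted Payout Schemes}
\subsubsection{Round-based EXP}
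A share of age $t$ has the weight $e^{-\lambda_dt}$. Each pool block is split in proportion to the weights, after which all scores are reset to zero.

\subsubsection{Reset-free schemes}
A \emph{weight} is a probability density $w$ on $(0,\infty)$ with a finite mean $m$, which we call its \emph{memory}. A share of age $t$ has the weight $w(t)$, regardless of how many pool blocks have been found since. The total score is
\begin{align}
Z(t)=(w*a)(t)=\int_0^\infty w(u)\,a(t-u)\,du.
\end{align}
A canonical pool block received at time $t$ pays $\beta/Z(t)$ to the honest members and the rest to the adversary.

The \emph{time window} is the uniform density on $[0,L]$. The \emph{gamma weight} of shape $k>0$ is proportional to $t^{k-1}e^{-kt/m}$. For $k=1$, it is \emph{reset-free EXP} with $\lambda_d=1/m$. For integer $k$, it amounts to $k$ exponential filters in series, so it needs $k$ stored numbers per miner.

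We use the transforms
\begin{align}
\hw(s)=\int_0^\infty e^{-st}w(t)\,dt,\qquad \varphi(s)=\frac{1}{\hw(s)}-1.
\end{align}
With $F(t)=\int_0^tw$, the \emph{exposure} of $w$ is
\begin{align}
\epsilon_w=\hw(1)=\int_0^\infty e^{-t}F(t)\,dt.\label{eq:exposure}
\end{align}
It is the expected mass that $w$ assigns to the time since the last block of the network.

\section{Hopping Attacks under Time-Weighted Payout Schemes}
We first determine what the reset can cost. We then remove it and study the weights themselves.

\subsection{Round-Based EXP}
The following result is proved in Appendix~\ref{app:reset} with a potential function.

\begin{theorem}\label{thm:reset}
Let $b=\max\{\beta,\mu/e\}$ and
\begin{align}
B=\frac{\beta b}{\alpha\lambda_d}\ln\frac{\mu}{b}.
\end{align}
Under round-based EXP:
\begin{enumerate}
\item[(i)] $H\leq B$ for every $\lambda_d>0$.
\item[(ii)] For fixed $\alpha,\beta$ and $\lambda_d\to\infty$, PAH with $p_y=1$, $p_o=(b-\beta)/\alpha$ and $t^*=\lambda_d^{-1}\ln\lambda_d$ has $\RER=(1-o(1))B$.
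\item[(iii)] PAH with $p_y=1$, $p_o=0$ and any $t^*$ has $\RER\leq\frac{\beta^2}{\alpha\lambda_d}\ln\frac{\mu}{\beta}$. This is smaller than $B$ exactly when $\alpha>(e-1)\beta$.
\end{enumerate}
\end{theorem}

Thus, the two-level policies of~\cite{du} are asymptotically optimal among all hopping policies. The proof also explains the gain. The adversary profits while the score falls, and normally pays this profit back while the score rises. The reset lets it return to the pool without paying.

\subsection{Reset-Free Schemes}
Without the reset, observing the blocks is of no use to a hopper. We write $\av{f}$ for the long-run mean of $f$. The results of this subsection are proved in Appendix~\ref{app:free}.

\begin{lemma}\label{lem:periodic}
Under a weight $w$, a periodic schedule $a$ has $\RER=\frac{\beta}{\alpha}(1-\av{a/(w*a)})$. Moreover,
\begin{align}
H=\frac{\beta}{\alpha}\Big(1-\inf_a\Big\langle\frac{a}{w*a}\Big\rangle\Big),\label{eq:H}
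\end{align}
where the infimum is over smooth periodic $a:\mathbb{R}\to[\beta,\mu]$ of any period.
\end{lemma}

\begin{theorem}\label{thm:worst}
For all $\alpha,\beta$,
\begin{align}
\sup_wH=\frac{\alpha\beta}{(\sqrt{\mu}+\sqrt{\beta})^4}\leq\frac1{27},
\end{align}
with equality on the right exactly when $\alpha=3\beta$. The supremum is approached by equal mixtures of a very fast and a very slow exponential weight.
\end{theorem}

\begin{theorem}\label{thm:gamma}
For all $\alpha,\beta$ and $m$, the gamma weights with $1\leq k\leq3$ are hopping-proof. Reset-free EXP is neutral, and no other weight is neutral.
\end{theorem}

For reset-free EXP, the reason is the identity $a/Z=1+\lambda_d^{-1}(\ln Z)'$, whose last term averages to zero along every path. The time window, which is the time-based analogue of PPLNS, behaves differently.

\begin{proposition}\label{prop:window}
Under the time window of length $L$, an adversary that alternates between $p=1$ and $p=0$ every $3L/7$ time units has
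\begin{align}
\RER\geq\frac{5}{63}\,\frac{\alpha\beta}{(\alpha+2\beta)^2}.
\end{align}
\end{proposition}

This bound does not depend on $L$, so a longer window gives no protection.

\subsection{The Cubic Barrier}
A natural defense against lie-in-wait is to give very recent shares almost no weight. The next theorem shows how far this can go before hopping becomes profitable. Its proof, in Appendix~\ref{app:cubic}, uses sinusoidal schedules to constrain $\hw$ on the imaginary axis and then transfers the constraint to the real axis.

\begin{theorem}\label{thm:cubic}
Let $w$ be hopping-proof for at least one pair $(\alpha,\beta)$. Then,
\begin{align}
1\leq\frac{s\varphi'(s)}{\varphi(s)}\leq3\qquad\text{for all }s>0.\label{eq:slope}
\end{align}
Consequently, $\epsilon_w\leq1/(1+m)$, and if $m\geq3$,
\begin{align}
\epsilon_w\geq\frac{1}{1+0.71\,m^3}.\label{eq:cubic}
\end{align}
\end{theorem}

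The gamma weight has $\varphi(s)=(1+ms/k)^k-1$, so $s\varphi'/\varphi\to k$ as $s\to\infty$. By Theorem~\ref{thm:gamma}, both constants in \eqref{eq:slope} are therefore sharp. So is the exponent in \eqref{eq:cubic}, since the shape $k=3$ has $\epsilon_w=27/(m+3)^3$.

\begin{corollary}\label{cor:hoppable}
The following weights have $H>0$ for all $\alpha,\beta$:
\begin{enumerate}
\item[(i)] gamma weights with $k\notin[1,3]$;
\item[(ii)] weights that vanish on some interval $(0,t_0)$;
\item[(iii)] non-degenerate mixtures of exponential weights.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Case (i) violates \eqref{eq:slope} for large $s$. In case (ii), $\varphi(s)\geq e^{t_0s}-1$, whereas \eqref{eq:slope} allows at most cubic growth. In case (iii), let $M$ be the random mean of the exponential component. Strict convexity gives $\epsilon_w=\E[1/(1+M)]>1/(1+m)$.
\end{IEEEproof}

\section{Withholding Attacks under Time-Weighted Payout Schemes}
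We use T-PAW as defined in~\cite{du}, with parameters $(p_1,p_2,p_3,T)$. An attack cycle begins with the allocation $p_1$. It ends at the next block, unless that block is a fPoW found by the adversary for the pool. In that case, the adversary withholds it and switches to $p_2$. Any further fPoW that it finds for the pool replaces the withheld one. The withholding phase ends in one of three ways:
\begin{itemize}
\item No other block appears within time $T$. The fPoW is released and becomes canonical.
\item A solo block or an honest pool block appears. The fPoW is discarded.
\item An outside block appears. The fPoW is released, the adversary switches to $p_3$, and the next block settles the fork. The fPoW wins with probability
\begin{align*}
c=\gamma\xi+\alpha(1-p_3)+(\beta+\alpha p_3)\mathbf{1}_{P_R}.
\end{align*}
\end{itemize}
Here, $\gamma$ is the fraction of outside miners that build on the fPoW, and $\mathbf{1}_{P_R}$ indicates that the pool does so. A released fPoW is paid according to the scores at its release. FAW is the case $p_1=p_2=p_3$ and $T=\infty$. The next two results are proved in Appendix~\ref{app:tpaw}.

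\subsection{An Adversary of Any Size}
\begin{proposition}\label{prop:slow}
Under reset-free EXP with $\lambda_d\leq1$, the revenue ratio of T-PAW is within $O(\sqrt{\lambda_d})$ of its limit under PPLNS as the window tends to infinity. The implied constant depends only on $\beta$.
\end{proposition}

The bound is uniform in the attack parameters, so it also holds for the optimized attack. Together with Theorem~\ref{thm:gamma}, it shows that the tuning conflict of~\cite{du} is caused by the reset.

\subsection{A Small Adversary}
For small $\alpha$, we can compare all weights. Let
\begin{align}
c_0&=(1-\beta)\big(\gamma(1-\beta)+\beta\mathbf{1}_{P_R}\big),\\
\Lambda(T)&=e^{-T}F(T)+c_0\int_0^Te^{-t}F(t)\,dt.
\end{align}
Note that $c_0>0$ whenever $\gamma>0$ or $\mathbf{1}_{P_R}=1$.

\begin{theorem}\label{thm:tpaw}
Under a weight $w$, T-PAW has $\RER=\alpha R+O(\alpha^2)$, where
\begin{align}
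R={}&(1-e^{-T})\Big(p_1-\frac{1-c_0}{\beta}p_1^2\Big)\nonumber\\
&+\frac{p_1(p_2-p_1)}{\beta}\Lambda(T)\label{eq:R}
\end{align}
and the implied constant depends only on $\beta$. The same holds under PPLNS with a window of $W$ expected blocks of pool work, with $w$ uniform on $[0,W/\beta]$.

Let $G$ be the supremum of $R$ over the attack parameters, and let $G_0=\frac{\beta}{4(1-c_0)}$ be its supremum over FAW. Then,
\begin{align}
\frac{c_0}{4}\,\epsilon_w\leq G-G_0\leq\frac{1}{4\beta}\,\epsilon_w.\label{eq:G}
\end{align}
\end{theorem}

The term $G_0$ is common to all these schemes, and $G-G_0$ is the part that the choice of weight controls. Combining \eqref{eq:G} with Theorems~\ref{thm:gamma} and~\ref{thm:cubic} gives its optimal order.

\begin{corollary}\label{cor:cubic}
For $m\geq3$, the infimum over hopping-proof weights with memory $m$ satisfies
\begin{align}
\frac{c_0}{4+3m^3}\leq\inf_w\,(G-G_0)\leq\frac{27}{4\beta(m+3)^3}.
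\end{align}
For fixed $\beta$ and $c_0>0$, it is thus $\Theta(m^{-3})$. PPLNS with the same memory $m=W/(2\beta)$ has $\epsilon_w=(1-e^{-2m})/(2m)$, and hence $G-G_0=\Theta(m^{-1})$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:cubic} holds for every $\alpha$, but Corollary~\ref{cor:cubic} takes $\alpha\to0$ before $m\to\infty$. The barrier is also specific to weights in time. Weights measured in shares are hopping-proof whatever their shape~\cite[Sec.~5.2]{rosenfeld}.
\end{remark}

\section{Numerical Results}
The values below are evaluations of our formulas or are quoted from~\cite{du}.

\begin{table}[t]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cc|cc|ccc}
\toprule
 & & \multicolumn{2}{c|}{Round-based EXP} & \multicolumn{3}{c}{Reset-free}\\
$\alpha$ & $\beta$ & PAH~\cite{du} & Bound $B$ & EXP & Window & Worst\\
\midrule
0.001 & 0.05 & 2.18 & 2.48 & 0 & 0.04 & 0.12\\
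0.01 & 0.05 & 2.01 & 2.28 & 0 & 0.33 & 1.04\\
0.05 & 0.05 & 1.52 & 1.73 & 0 & 0.88 & 2.94\\
0.05 & 0.1 & 3.25 & 4.05 & 0 & 0.63 & 2.04\\
\bottomrule
\end{tabular}
\caption{Hopping gains (\%, rounded). Round-based EXP has $\lambda_d=2$. ``Window'' is the lower bound of Proposition~\ref{prop:window}, and ``Worst'' is the supremum in Theorem~\ref{thm:worst}.}
\label{tab:hop}
\end{table}

\emph{Hopping:} At the original slush decay rate, the PAH gains in Table~\ref{tab:hop} already reach at least $80\%$ of our bound for all policies. Replacing the share window of PPLNS by a time window is costly. For $\alpha=\beta=0.05$, a fixed timetable then gains at least $0.88\%$ without withholding a block. In comparison, \cite{du} reports $0.195\%$ for the optimized T-PAW under PPLNS with $W=2$ and $\gamma=0.5$.

\emph{Withholding:} Let $g(x)=\frac{(\beta+x)^2}{4\beta(1-c_0+x)}$. Setting $T=\infty$ and $p_2=1$ in \eqref{eq:R} and optimizing $p_1$ gives $G\geq g(c_0\epsilon_w)$. Replacing $p_2$ by $1$ and $\Lambda(T)$ by its upper bound $\epsilon_w$ makes \eqref{eq:R} affine in $e^{-T}$, which gives $G\leq\max\{g(\epsilon_w),\epsilon_w/(4\beta)\}$.

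For $\beta=0.05$, $\gamma=0.5$ and $\mathbf{1}_{P_R}=1$, we have $G_0\approx0.0249$. PPLNS with $W=2$ has $m=20$ and $G\geq0.0379$, in line with the gain of $0.038\%$ reported in~\cite{du} for $\alpha=0.01$. The gamma weight with $k=3$ and the same memory has $G\leq0.0271$. It therefore reduces $G-G_0$ by a factor of more than five and remains hopping-proof.

\section{Conclusion}
When the honest hashrate is constant, EXP can be hopped only because of its round reset. Without the reset, the hopping gain is at most $1/27$ for every weight, and it is zero for gamma weights of shape between $1$ and $3$. A conflict between hopping and withholding remains, but only at cubic order in the memory. We have not determined the best constant in \eqref{eq:cubic} or characterized all hopping-proof weights. Fluctuating honest hashrate, delayed shares and withholding strategies outside T-PAW are not covered by our results.

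\appendices

\section{Hopping Under Round-Based EXP}\label{app:reset}
In this appendix only, we measure time in units of $\kappa=1/\lambda_d$. Pool blocks then arrive with the intensity $u=\kappa a\in[z_0,z_1]$, where $z_0=\kappa\beta$ and $z_1=\kappa\mu$. At the round age $\sigma>0$, let
\begin{align}
n=1-e^{-\sigma},\qquad z=\frac1n\int_0^\sigma e^{-(\sigma-s)}u(s)\,ds,
\end{align}
where $s$ is measured from the start of the round. Thus, $z\in[z_0,z_1]$ is the weighted mean intensity of the round, and
\begin{align}
n'=1-n,\qquad nz'=u-z.\label{eq:nz}
\end{align}
The honest members receive the fraction $z_0/z$ of a pool block. They earn at the rate $z_0u/z$ instead of $z_0$, and their loss goes to the adversary. Hence,
\begin{align}
\RER=\frac{\beta}{\alpha}\limsup_{t\to\infty}\frac1t\,\E\int_0^t\Big(1-\frac uz\Big).\label{eq:resetRER}
\end{align}

\emph{Part (i):} Define
\begin{align}
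\psi(z)=e^z\int_z^{z_1}\frac{e^{-x}}{x}\,dx,\qquad\Psi=n\psi(z).
\end{align}
Then $0\leq\psi(z)\leq\ln(z_1/z)$ and $d\psi/dz=\psi-1/z$. Within a round, \eqref{eq:nz} gives
\begin{align}
\Psi'-u\Psi&=(1-n)\psi+\Big(\psi-\frac1z\Big)(u-z)-un\psi\nonumber\\
&=1-\frac uz-z\psi+(1-n)(1+u)\psi.
\end{align}
The last term is non-negative, so
\begin{align}
1-\frac uz\leq\Psi'-u\Psi+z\ln\frac{z_1}{z}.\label{eq:drift}
\end{align}
The process $\Psi$ is bounded, is Lipschitz within rounds, and jumps to $0$ with the intensity $u$. By the compensation formula, $\E\int_0^t(\Psi'-u\Psi)=\E[\Psi(t)-\Psi(0)]=O(1)$. The maximum of $z\ln(z_1/z)$ on $[z_0,z_1]$ is attained only at $z=\kappa b$. Inserting \eqref{eq:drift} into \eqref{eq:resetRER} proves (i).

\emph{Part (ii):} Under this policy, the rounds are i.i.d., and the threshold is $t^*=\ln(1/\kappa)$ in the present units. We have $z=z_1$ until $t^*$, after which $z$ decreases. By \eqref{eq:nz},
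\begin{align}
1-u/z=-n(\ln z)'\geq0.\label{eq:log}
\end{align}
A round reaches the age $2t^*$ with probability at least $e^{-2z_1t^*}=1-o(1)$. On $[t^*,2t^*]$, we have $n\geq1-\kappa$. At the age $2t^*$, the first half of the round has a relative weight of at most $\kappa$, so $z\leq\kappa(b+\alpha\kappa)$. The expected integral of \eqref{eq:log} over a round is therefore at least $(1-o(1))\ln(\mu/b)$. The expected round length is at most $t^*+1/(\kappa b)=(1+o(1))/(\kappa b)$. The renewal reward theorem and (i) give (ii).

\emph{Part (iii):} Let $P$ be the probability that a round reaches $t^*$. By \eqref{eq:log}, the expected integral over a round is at most $P\ln(\mu/\beta)$. The expected round length is at least $P/(\kappa\beta)$, which gives the bound. It is smaller than $B$ exactly when $b\neq\beta$, i.e., when $\mu>e\beta$.\hfill$\blacksquare$

\section{Hopping Under Reset-Free Schemes}\label{app:free}
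\subsection{Proof of Lemma~\ref{lem:periodic}}
Pool blocks have the intensity $a(t)$, and $Z$ is continuous and adapted. Up to time $t$, the honest members thus earn $\beta\E\int_0^ta/Z$ in expectation, and the outside miners earn $\xi t$. The adversary earns the remainder,
\begin{align}
\alpha t+\beta\,\E\int_0^t\Big(1-\frac aZ\Big).\label{eq:income}
\end{align}
Changing $a$ on the negative half-line changes $Z(u)$ by at most $\alpha(1-F(u))$. It therefore changes the integral in \eqref{eq:income} by at most $\mu\alpha m/\beta^2$, independently of $t$. This proves the formula for periodic schedules.

Now take any realized path on $[0,t]$ and extend it with period $t$. The same estimate gives $\int_0^ta/Z\geq tJ-\mu\alpha m/\beta^2$, where $J$ is the infimum of $\av{a/(w*a)}$ over measurable periodic schedules. Hence, $H=\frac\beta\alpha(1-J)$. Mollification preserves the period and the range $[\beta,\mu]$. By bounded convergence, smooth schedules have the same infimum.\hfill$\blacksquare$

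\subsection{Proof of Theorem~\ref{thm:worst}}
Let $l=\sqrt\beta$ and $h=\sqrt\mu$. For periodic $a$, we have $\av{Z}=\av{a}$, so the Cauchy--Schwarz inequality gives $\av{a/Z}\geq\av{\sqrt a}^2/\av{a}$. As in the usual proof of the Kantorovich inequality, averaging $(\sqrt a-l)(h-\sqrt a)\geq0$ gives
\begin{align}
(l+h)\av{\sqrt a}\geq\av{a}+lh\geq2\sqrt{lh\av{a}}.
\end{align}
Hence,
\begin{align}
1-\av{a/Z}\leq1-\frac{4lh}{(l+h)^2}=\frac{\alpha^2}{(l+h)^4},\label{eq:kant}
\end{align}
which is the upper bound by \eqref{eq:H}.

For the lower bound, let $a$ be a square wave that equals $h^2$ for the fraction $l/(l+h)$ of the time and $l^2$ otherwise. Then $\av{a}=lh$ and $\av{\sqrt a}=2lh/(l+h)$. Let $w_j(t)=\frac12(je^{-jt}+j^{-1}e^{-t/j})$. As $j\to\infty$, almost everywhere,
\begin{align}
w_j*a\to\frac{a+lh}{2}=\frac{l+h}{2}\sqrt a.
\end{align}
By bounded convergence, equality holds in \eqref{eq:kant} in the limit. Finally, with $x=h/l$, the supremum equals $(x-1)/(x+1)^3$. Its unique maximum on $x>1$ is $1/27$, at $x=2$.\hfill$\blacksquare$

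\subsection{Proof of Theorem~\ref{thm:gamma}}
The infimum in \eqref{eq:H} does not change when time is rescaled, so we may take $w=g_k$, where $g_k(t)=t^{k-1}e^{-t}/\Gamma(k)$. Let $a$ be smooth and periodic, and let $D=d/dt$. Then $a=(1+D)^kZ$ in the sense of Fourier multipliers. Put
\begin{align}
v=1+Z'/Z,\qquad\text{so that }\av{v}=1.
\end{align}
We have $v>0$, since $vZ=a$ for $k=1$ and $vZ=g_{k-1}*a$ for $k>1$.

\emph{Step 1, integer shapes:} For $j=1,2,3$, the function $(1+D)^jZ/Z$ equals $v$, $v'+v^2$ and $v''+3vv'+v^3$, respectively. Derivatives of periodic functions have mean zero, so
\begin{align}
\av{(1+D)^jZ/Z}=\av{v^j},\qquad j=0,1,2,3.\label{eq:moments}
\end{align}
For $k\in\{1,2,3\}$, Jensen's inequality gives $\av{a/Z}=\av{v^k}\geq1$.

\emph{Step 2, other shapes:} For non-integer $k>0$ and $\re\zeta>0$, the Cauchy--Saalsch\"utz formula states that
\begin{align}
\zeta^k=\frac1{\Gamma(-k)}\int_0^\infty\!\Big(e^{-\zeta u}-\sum_{0\leq j<k}\frac{(-\zeta u)^j}{j!}\Big)\frac{du}{u^{k+1}}.\label{eq:cs}
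\end{align}
The integral of the absolute value is $O(|\zeta|^k)$. Since the Fourier coefficients of $Z$ decay rapidly, we may apply \eqref{eq:cs} with $\zeta=1+i\omega$ to each mode and sum. Let $V_u(t)=\int_{t-u}^tv$, so that $e^{-u}Z(t-u)/Z(t)=e^{-V_u(t)}$. Dividing by $Z$, averaging and using \eqref{eq:moments}, we obtain
\begin{align}
\Big\langle\frac aZ\Big\rangle=\frac1{\Gamma(-k)}\int_0^\infty\Big(&\av{e^{-V_u}}\nonumber\\
&-\sum_{0\leq j<k}\frac{(-u)^j}{j!}\av{v^j}\Big)\frac{du}{u^{k+1}}.\label{eq:frac}
\end{align}
Jensen's inequality, applied over a period on the left and over $[t-u,t]$ on the right, gives
\begin{align}
e^{-u}\leq\av{e^{-V_u}}\leq\av{e^{-uv}}.
\end{align}
For $1<k<2$, we have $\Gamma(-k)>0$, and the sum in \eqref{eq:frac} is $1-u$. The left inequality and \eqref{eq:cs} with $\zeta=1$ give $\av{a/Z}\geq1$. For $2<k<3$, we have $\Gamma(-k)<0$. The right inequality and \eqref{eq:cs} with $\zeta=v(t)$ give $\av{a/Z}\geq\av{v^k}\geq1$. By Lemma~\ref{lem:periodic}, $H=0$ for all $k\in[1,3]$.

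\emph{Step 3, neutrality:} Under reset-free EXP, $Z'=\lambda_d(a-Z)$ almost everywhere along every path. The integral in \eqref{eq:income} equals $\lambda_d^{-1}\ln(Z(0)/Z(t))$, which is bounded. Hence, every policy has $\RER=0$.

Conversely, let $w$ be neutral, and choose $\omega_0>0$ such that $\hw(i\omega)\neq0$ for $|\omega|\leq2\omega_0$. Let $f$ be a real trigonometric polynomial with frequencies in this range, and let $\bar a=\beta+\alpha/2$. For small $\eta$, the schedule $a=\bar a(1+\eta f+\eta\varphi(D)f)$ is feasible and has $Z=\bar a(1+\eta f)$. Neutrality gives $\av{\varphi(D)f/(1+\eta f)}=0$ for all small $\eta\neq0$. Expanding in $\eta$,
\begin{align}
\av{f\,\varphi(D)f}=\av{f^2\varphi(D)f}=0.
\end{align}
The first identity with $f=\cos\omega t$ shows that $\varphi(i\omega)=iy(\omega)$ with $y$ real. For $f=\cos\omega t+\sin2\omega t$ and $0<\omega\leq\omega_0$, we then have
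\begin{align*}
\varphi(D)f=-y(\omega)\sin\omega t+y(2\omega)\cos2\omega t.
\end{align*}
The second identity becomes $y(2\omega)/4-y(\omega)/2=0$. Since $y'(0)=m$, it follows that $y(\omega)=\lim_j2^jy(2^{-j}\omega)=m\omega$. Thus, $\hw(i\omega)=1/(1+im\omega)$ near $0$. All moments of $w$ therefore exist and equal those of the exponential law, which is determined by its moments.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:window}}
Take $L=1$. Write $a=\bar a(1\pm\eta)$ with $\bar a=\beta+\alpha/2$ and $\eta=\alpha/(\alpha+2\beta)$, and let $x=\eta/7$. The window consists of one full period of length $6/7$ and the most recent $1/7$. After each switch, $Z/\bar a$ therefore moves linearly from $1\mp x$ to $1\pm x$ in time $1/7$ and then stays constant for time $2/7$. Over one period,
\begin{align}
\int\frac aZ&=\frac{2\artanh x}{7x}+\frac27\Big(\frac{1+7x}{1+x}+\frac{1-7x}{1-x}\Big)\nonumber\\
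&\leq\frac67+\Big(\frac2{21}-\frac{24}7\Big)\frac{x^2}{1-x^2}\leq\frac67-\frac{10}3x^2,
\end{align}
where we used $\artanh x\leq x+x^3/(3(1-x^2))$. Hence, $1-\av{a/Z}\geq\frac{35}{9}x^2=\frac5{63}\eta^2$, and Lemma~\ref{lem:periodic} completes the proof.\hfill$\blacksquare$

\section{The Cubic Barrier}\label{app:cubic}
Let $\mathbb{C}_+$ be the open right half-plane, and let
\begin{align}
\mathbb{D}=\big\{z:|z-\tfrac12|<\tfrac12\big\}=\big\{z\neq0:\re(1/z)>1\big\}.
\end{align}

\begin{lemma}\label{lem:test}
If $\hw(i\omega)\in\mathbb{D}$ for some real $\omega$, then $H>0$ for all $\alpha,\beta$.
\end{lemma}

\begin{IEEEproof}
For $a=(\beta+\alpha/2)(1+\eta\cos\omega t)$ and $\eta\to0$,
\begin{align}
\Big\langle\frac aZ\Big\rangle=1+\frac{\eta^2}{2}\big(|\hw(i\omega)|^2-\re\hw(i\omega)\big)+O(\eta^3).
\end{align}
The coefficient of $\eta^2$ is negative, so Lemma~\ref{lem:periodic} gives $H>0$.
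\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:cubic}}
The function $\hw$ is analytic on $\mathbb{C}_+$. Since $m<\infty$, both $\hw$ and $\hw'$ are continuous on the closure, with $\hw'(0)=-m$. Since $w$ is a density, $|\hw(s)|<1$ for $s\neq0$ in the closure, and $\hw(s)\to0$ as $|s|\to\infty$ there. By Lemma~\ref{lem:test}, $\hw$ maps the imaginary axis outside $\mathbb{D}$.

\emph{Step 1, every value in $\mathbb{D}$ is taken once:} For $z\in\mathbb{D}$, let $N(z)$ count the solutions of $\hw(s)=z$ in $\mathbb{C}_+$ with multiplicity. Locally uniformly in $z$, the solutions stay away from the imaginary axis and from infinity. By Rouch\'e's theorem, $N$ is finite and locally constant, and hence constant on $\mathbb{D}$.

Choose a closed half-disc around $0$ on which $\re\hw'<0$. The half-disc is convex, so $\hw$ is injective on it, with a non-zero derivative. Outside it, $|\hw|\leq q$ for some $q<1$. Hence, $N(z)\leq1$ for real $z\in(q,1)$. On the other hand, $\hw$ maps the positive real axis onto $(0,1)$. Thus, $N\equiv1$, and the values in $(0,1)$ are taken \emph{only} on the real axis.

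\emph{Step 2, a bounded argument:} The function $\hw$ has no zero in $\mathbb{C}_+$. Such a zero would be non-real, and by the open mapping theorem $\hw$ would take small positive values near it, contrary to Step~1. Hence, $\varphi$ is analytic on $\mathbb{C}_+$. On the open first quadrant $Q$, it omits $(0,\infty)$ by Step~1, and it omits $0$ since $|\hw|<1$. Therefore,
\begin{align}
\vartheta(s)=\arg\varphi(s)\in(0,2\pi)
\end{align}
is a bounded harmonic function on $Q$.

\emph{Step 3, boundary values:} At a real $s>0$, we have $\varphi(s)>0$ and $\varphi'(s)>0$. The imaginary part of $\varphi$ is thus positive at nearby points of $Q$, and $\vartheta$ tends to $0$ at $s$.

At a point $i\omega$ with $\omega>0$ and $\hw(i\omega)\neq0$, the function $\varphi$ is continuous and non-zero, and $\re\varphi(i\omega)\leq0$. There, $\vartheta$ has a limit in $[\frac\pi2,\frac{3\pi}2]$.

We now use two standard facts~\cite[Chs.~1--2]{duren}. The boundary values of a bounded analytic function that is not identically zero vanish only on a null set. Also, a bounded harmonic function on a half-plane is the Poisson integral of its almost-everywhere boundary values. The first fact shows that the limits above exist almost everywhere on the boundary of $Q$. We apply the second to $\vartheta-\arg s$ and $3\arg s-\vartheta$, after mapping $Q$ to a half-plane by $s\mapsto s^2$. This gives
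\begin{align}
\arg s\leq\vartheta(s)\leq3\arg s,\qquad s\in Q.\label{eq:phase}
\end{align}
For real $s>0$, we have $\vartheta(se^{i\delta})=\delta\,s\varphi'(s)/\varphi(s)+o(\delta)$ as $\delta\downarrow0$. Dividing \eqref{eq:phase} by $\delta$ proves \eqref{eq:slope}.

\emph{Step 4, the exposure:} By \eqref{eq:slope}, $\varphi(s)/s$ is non-decreasing. Its limit at $0$ is $m$, so $\varphi(1)\geq m$. Likewise, $\varphi(s)/s^3$ is non-increasing. Jensen's inequality gives $\hw(s)\geq e^{-ms}$, so for $m\geq3$,
\begin{align}
\varphi(1)\leq\Big(\frac m3\Big)^3\varphi\Big(\frac3m\Big)\leq\frac{e^3-1}{27}m^3<0.71\,m^3.
\end{align}
Both bounds follow from $\epsilon_w=1/(1+\varphi(1))$.\hfill$\blacksquare$

\section{T-PAW Under Reset-Free Schemes}\label{app:tpaw}
The attack cycles are i.i.d., and their law does not depend on the payout scheme. The first phase and the fork race each last an $\mathrm{Exp}(1)$ time. The withholding phase ends at the rate $\lambda_2=1-\alpha p_2\geq\frac12$ until its deadline. Hence, the cycle length $\ell$ has a second moment bounded by an absolute constant. We work in the stationary regime, and all implied constants depend only on $\beta$.

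\subsection{Proof of Proposition~\ref{prop:slow}}
Let $S$ be the integral of $a$ over a cycle, and let $\bar a=\E[S]/\E[\ell]$. As the PPLNS window grows, the expected adversarial fraction of each pool block tends to $1-\beta/\bar a$~\cite[Thm.~1]{du}. Under reset-free EXP, the fraction is $1-\beta/Z$, which differs from this by at most $|Z-\bar a|/\beta$. A cycle contains one or two canonical blocks, and $Z$ changes by at most $\lambda_d\alpha\ell$ during it. It therefore suffices to prove $\E|Z(0)-\bar a|=O(\sqrt{\lambda_d})$ when a cycle starts at time $0$.

Let $Y(u)=\int_{-u}^0(a-\bar a)$. Number the earlier cycles backwards, and let $N_u$ be the number needed to cover $[-u,0]$. This is a stopping time. Since each cycle contains an $\mathrm{Exp}(1)$ phase, $\E[N_u]\leq u+1$. The variables $S_j-\bar a\ell_j$ are centered, and
\begin{align}
|Y(u)|\leq\Big|\sum_{j\leq N_u}(S_j-\bar a\ell_j)\Big|+\alpha\Big(\sum_{j\leq N_u}\ell_j^2\Big)^{1/2},
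\end{align}
where the last term bounds the unused part of the earliest cycle. Wald's first and second identities give $\E|Y(u)|=O(\sqrt{u+1})$. Integration by parts yields
\begin{align}
Z(0)-\bar a=\lambda_d^2\int_0^\infty e^{-\lambda_du}\,Y(u)\,du.
\end{align}
Its expected absolute value is $O(\lambda_d\sqrt{1+1/\lambda_d})=O(\sqrt{\lambda_d})$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:tpaw}}
Let $f(t)=p(t)-p_1$. Withholding phases start with the intensity $\alpha p_1$ during first phases, so the fraction of time outside first phases is $O(\alpha)$. Hence, $\av{|f|}=O(\alpha)$, and withholding phases start at the long-run rate $\alpha p_1+O(\alpha^2)$. The adversarial fraction of a pool block received at time $t$ is
\begin{align}
r(t)=\frac{\alpha(w*p)(t)}{Z(t)}=\frac\alpha\beta\big(p_1+(w*f)(t)\big)+O(\alpha^2).\label{eq:r}
\end{align}

\emph{Step 1, a reference income:} Credit the adversary with its solo blocks, and with $r(t)$ for every fPoW \emph{found} in the pool at time $t$, whether withheld or not. The rate of this credit is
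\begin{align}
I_0=\av{\alpha(1-p)+ar}=\alpha-\beta\Big\langle\frac{a-Z}{Z}\Big\rangle.
\end{align}
Let $a_1=\beta+\alpha p_1$. We have $\av{a-Z}=0$, $|a-Z|\leq\alpha$ and $Z-a_1=\alpha\,w*f$. Therefore,
\begin{align}
\Big|\Big\langle\frac{a-Z}{Z}\Big\rangle\Big|=\Big|\Big\langle(a-Z)\Big(\frac1Z-\frac1{a_1}\Big)\Big\rangle\Big|\leq\frac{\alpha^2}{\beta^2}\av{|f|},
\end{align}
and $I_0=\alpha+O(\alpha^3)$.

\emph{Step 2, the withheld blocks:} Solo blocks, honest pool blocks and blocks that settle a fork are always canonical. To obtain the true income, we thus remove the credits for the withheld fPoWs and add the payments for those releases that become canonical. The adversary's fPoWs found during a withholding phase occur at the rate $O(\alpha^2)$. Each was credited $O(\alpha)$, so removing them costs $O(\alpha^3)$.

Consider a withholding phase that starts at $t_0$ and lasts for a time $\tau$. Then,
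\begin{align}
(w*f)(t_0+\tau)={}&(p_2-p_1)F(\tau)\nonumber\\
&+\int_0^\infty w(\tau+u)f(t_0-u)\,du.
\end{align}
The duration $\tau$ is independent of the past before $t_0$, and phases start with an intensity of at most $\alpha$. By the compensation formula, the absolute values of the last integral accumulate at a rate of at most $\alpha\av{|f|}=O(\alpha^2)$. The same holds with $\tau$ replaced by $0$. By \eqref{eq:r}, up to an error rate $O(\alpha^3)$, each phase therefore removes a credit $\frac\alpha\beta p_1$, and a canonical release pays $\frac\alpha\beta(p_1+(p_2-p_1)F(\tau))$.

A canonical release occurs at $\tau=T$ with probability $e^{-\lambda_2T}$, and at $\tau=t<T$ with density $\xi c\,e^{-\lambda_2t}$. Replacing $\lambda_2$ by $1$ and $\xi c$ by $c_0$ changes this measure by $O(\alpha)$ in total variation, uniformly in $T$. The true income rate is thus
\begin{align}
I=\alpha+\frac{\alpha^2p_1}{\beta}\big[&(p_2-p_1)\Lambda(T)\nonumber\\
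&-(1-e^{-T})(1-c_0)p_1\big]+O(\alpha^3).
\end{align}

\emph{Step 3, the revenue ratio:} Apart from the replaced fPoWs, a phase that ends before its deadline loses exactly one block, either the fPoW or its rival. A phase that reaches its deadline loses none. Canonical blocks therefore appear at the rate $1-\alpha p_1(1-e^{-T})+O(\alpha^2)$. Dividing $I$ by this rate gives \eqref{eq:R}.

\emph{Step 4, PPLNS:} Here, $r(t)=W^{-1}\int_{t-L(t)}^t\alpha p$, where the duration of the window satisfies $W/\mu\leq L(t)\leq W/\beta$. Replacing $L(t)$ by $W/\beta$ changes $r$ by at most $\alpha^2/\beta^2$, so the expansion in \eqref{eq:r} holds with the uniform weight. Each unit of adversarial work is credited $1/W$ per unit of pool work over the next $W$ units. Hence, $I_0=\alpha$ exactly, and Steps~2 and~3 apply unchanged.

\emph{Step 5, optimization:} The first term of \eqref{eq:R} has the maximum $G_0$, attained at $T=\infty$ and $p_1=\beta/(2(1-c_0))$. This $p_1$ lies in $[\beta/2,1/2]$, since $0\leq c_0\leq1-\beta$. Taking these values with $p_2=1$, the second term is
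\begin{align*}
\frac{p_1(1-p_1)}{\beta}\,c_0\epsilon_w\geq\frac{c_0\epsilon_w}{4},
\end{align*}
which proves the lower bound in \eqref{eq:G}. Since $F$ is non-decreasing, $e^{-T}F(T)\leq\int_T^\infty e^{-t}F(t)\,dt$. By \eqref{eq:exposure}, $0\leq\Lambda(T)\leq\epsilon_w$. Together with $p_1(p_2-p_1)\leq\frac14$, this proves the upper bound.\hfill$\blacksquare$

\begin{thebibliography}{15}
\bibitem{rosenfeld} M.~Rosenfeld, ``Analysis of Bitcoin pooled mining reward systems,'' arXiv:1112.4980, 2011.
\bibitem{raulo} Raulo, ``Optimal pool abuse strategy,'' manuscript, 2011.
\bibitem{belotti} M.~Belotti, S.~Kirati, and S.~Secci, ``Bitcoin pool-hopping detection,'' in \emph{IEEE RTSI}, 2018.
\bibitem{courtois} N.~T. Courtois and L.~Bahack, ``On subversive miner strategies and block withholding attack in Bitcoin digital currency,'' arXiv:1402.1718, 2014.
\bibitem{faw} Y.~Kwon, D.~Kim, Y.~Son, E.~Vasserman, and Y.~Kim, ``Be selfish and avoid dilemmas: Fork after withholding (FAW) attacks on Bitcoin,'' in \emph{ACM CCS}, 2017.
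\bibitem{paw} S.~Gao, Z.~Li, Z.~Peng, and B.~Xiao, ``Power adjusting and bribery racing: Novel mining attacks in the Bitcoin system,'' in \emph{ACM CCS}, 2019.
\bibitem{tpaw} M.~Doger and S.~Ulukus, ``Temporary power adjusting withholding attack,'' arXiv:2604.14135, 2026.
\bibitem{du} M.~Doger and S.~Ulukus, ``Power adjusting games under block-dependent pool payout schemes,'' arXiv:2610.40558, 2026.
\bibitem{ilie} D.~I. Ilie, S.~M. Werner, I.~D. Stewart, and W.~J. Knottenbelt, ``Unstable throughput: When the difficulty algorithm breaks,'' arXiv:2006.03044, 2020.
\bibitem{drinfeld} V.~G. Drinfeld, ``A cyclic inequality,'' \emph{Math. Notes}, vol.~9, pp.~68--71, 1971.
\bibitem{sadov} S.~Sadov, ``Lower bound for cyclic sums of Diananda type,'' arXiv:1509.01578, 2015.
\bibitem{zames} G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, pp.~89--108, 1968.
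\bibitem{cordoba} A.~C\'ordoba and D.~C\'ordoba, ``A pointwise estimate for fractionary derivatives with applications to partial differential equations,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, pp.~15316--15317, 2003.
\bibitem{bode} H.~W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{duren} P.~L. Duren, \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\end{thebibliography}
\end{document}
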